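# The delta-matroid parity theorem in restricted classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax theorem of Geelen, Iwata and Murota certifies the optimal value of a linear delta-matroid parity problem by an extension of the given delta-matroid. Call a class, closed under twisting, minors and direct sums, *self-certifying* if it contains such an extension for each of its instances. We show that a self-certifying class of linear delta-matroids that is closed under taking lower matroids, and contains the cycle matroid of the four-spoked wheel, contains all matroids representable over some prime field. We also construct graphic instances with $12m$ elements and optimal value $2m$ for which no regular extension gives a positive bound. In contrast, the eulerian delta-matroids are self-certifying, which answers a question of Geelen, Iwata and Murota. A matroid belongs to a self-certifying class of regular delta-matroids if and only if it is planar.

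## 1. Introduction

The delta-parity problem asks for a feasible set of a delta-matroid that splits as few as possible of a given family of pairs. It includes matroid parity, for which Lovász [10,11] found a minimax theorem in the linear case. Geelen, Iwata and Murota [9] extended this theorem to linear delta-matroids. Their certificate of optimality is a larger delta-matroid $\mathbf M^+$. Deleting its new elements returns the given delta-matroid $\mathbf M$, and contracting them produces a delta-matroid $\mathbf M^\circ$ with many odd components.

When $\mathbf M$ comes from a graph, one would like the certificate to come from a graph as well. For the formula of Lovász this is possible: Dress and Lovász [7] showed that it holds within the cycle matroids of complete graphs. The corresponding issue for delta-matroids is raised in [9, Section 4]. In particular, it is asked there whether $\mathbf M^\circ$ can be chosen eulerian when $\mathbf M$ is eulerian, that is, when $\mathbf M$ encodes the euler tours of a 4-regular digraph. A graph-theoretic minimax theorem has recently been given for the special instances that describe two compatible euler tours [16].

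In this paper we study how far the theorem of [9] can be confined to a class that is closed under twisting, minors and direct sums. There turns out to be no obstruction for $\mathbf M^\circ$ alone, which can always be chosen as a direct sum of minors of $\mathbf M$. However, it is $\mathbf M^+$ that justifies the bound, and here the obstruction is severe. Suppose that a class of linear matroids, taken up to twisting, contains optimal certificates for all its instances. If it contains the eight-element wheel, then it contains every matroid representable over some prime field. The same holds for classes of linear delta-matroids that are closed under taking lower matroids. Thus the planar, graphic and regular matroids all fail, as do the regular delta-matroids. For regular certificates we show that the error can be linear in the size of the ground set.

The eulerian delta-matroids are regular and include the planar matroids, so one might expect them to fail too. We prove that they do not: for every pairing, both $\mathbf M^+$ and $\mathbf M^\circ$ can be chosen eulerian. As far as matroids are concerned this is the limit, since no class of regular delta-matroids that contains its own certificates has a nonplanar matroid as a member.

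## 2. Preliminaries

### 2.1. Linear delta-matroids

An *even delta-matroid* $\mathbf M=(V,\mathcal F)$ consists of a finite set $V$ and a nonempty family of *feasible* subsets with the following exchange property.

(E) If $F,F'\in\mathcal F$ and $x\in F\triangle F'$, then $F\triangle\{x,y\}\in\mathcal F$ for some $y\in (F\triangle F')-x$.

All delta-matroids below are even. Their feasible sets have sizes of equal parity. We identify a matroid with its family of bases.

*Twisting* by $X$ replaces each feasible set $F$ by $F\triangle X$. The *deletion* $\mathbf M\backslash X$ retains the feasible sets disjoint from $X$. The *contraction* $\mathbf M/X$ has the feasible sets $F-X$ with $X\subseteq F\in\mathcal F$. Both have ground set $V-X$, and are defined when the resulting family is nonempty. *Minors* are obtained by these two operations. The *fundamental graph* $G_F$ of a feasible set $F$ joins $x$ and $y$ when $F\triangle\{x,y\}$ is feasible.

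A skew-symmetric matrix $A$, with zero diagonal, is a *fundamental matrix* of $\mathbf M$ at $F$ if the principal submatrix $A[Y]$ is nonsingular exactly when $F\triangle Y$ is feasible. Its nonzero entries give the edges of $G_F$. We call $\mathbf M$ *linear* over a field if it has such a matrix over that field, and *regular* if it is linear over every field. For matroids these are the usual notions of representability.

Principal submatrices of $A$ represent minors of $\mathbf M$, and block diagonal decompositions of $A$ correspond to direct sum decompositions of $\mathbf M$. A linear delta-matroid is a twist of a matroid if and only if $G_F$ is bipartite; see [9, Section 4.1].

If $A[Y]$ is nonsingular, *pivoting* gives a fundamental matrix $A*Y$ at $F\triangle Y$ [9, Theorem 2.1]. It is characterized by

$$
\eta=A\xi\iff \eta'=(A*Y)\xi',\qquad
(\xi'_v,\eta'_v)=\begin{cases}(-\eta_v,-\xi_v)&v\in Y,\\ (\xi_v,\eta_v)&v\notin Y.\end{cases}\tag{1}
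$$

In particular, for $A'=A*\{x,y\}$ and $s,t\notin\{x,y\}$,

$$
A'_{st}=A_{st}+\frac{A_{ys}A_{xt}-A_{xs}A_{yt}}{A_{xy}},\qquad
A'_{xt}=-\frac{A_{yt}}{A_{xy}},\qquad A'_{yt}=\frac{A_{xt}}{A_{xy}}.\tag{2}
$$

Hence this pivot leaves $A[P]$ unchanged whenever $x,y\notin P$ and $x$ has no neighbor in $P$.

### 2.2. Lower matroids

The feasible sets of minimum size are the bases of a matroid $\mathbf M_{\min}$, called the *lower matroid* [3].

**Lemma 2.1.** *Let $A$ be a fundamental matrix of $\mathbf M$ at $B$. Then $B$ has minimum size if and only if $A[B]=0$. In that case:*

1. *the columns of $(\,I\ \ A[B,V-B]\,)$, with $I$ indexed by $B$, represent $\mathbf M_{\min}$;*
2. *if $F$ is feasible and $v\notin F$, then $v$ is spanned in $\mathbf M_{\min}$ by those of its neighbors in $G_F$ that belong to $F$.*

**Proof.** A nonzero entry of $A[B]$ gives a smaller feasible set. Suppose that $A[B]=0$. If $F$ is feasible, then $A[B-F,F-B]$ has independent rows, so $|F|\ge|B|$. If $|F|=|B|$, then $A[F\triangle B]$ is nonsingular exactly when $A[B-F,F-B]$ is. This proves the equivalence and part 1.

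For part 2, apply (1) with $Y=F\triangle B$ and with $\xi'$ the unit vector at $v$. Put $p_u=\xi_u$ for $u\notin B$, and $p_u=-\eta_u$ for $u\in B$. The rows of $\eta=A\xi$ indexed by $B$ say that $p$ is a linear relation among the columns in part 1. By (1), we have $p_u=\xi'_u$ for $u\notin F$ and $p_u=-(A*Y)_{uv}$ for $u\in F$. □

We write $M(G)$ and $M^*(G)$ for the cycle and bond matroids of a graph $G$, and $W_n$ for the wheel with $n$ spokes. We use two classical results. A representation of a regular matroid over a given field is unique up to a change of basis and scaling of the vectors [6]. A regular matroid is planar if and only if it has no minor $M(K_5)$, $M(K_{3,3})$, $M^*(K_5)$ or $M^*(K_{3,3})$ [14].

### 2.3. Eulerian delta-matroids

Consider a connected digraph with all indegrees and outdegrees equal to two. At each vertex, fix one of the two ways of pairing entering arcs with leaving arcs. Record each euler tour by the set of vertices where it uses the fixed pairing. These sets form an *eulerian* delta-matroid. Eulerian delta-matroids are regular [2,4], and planar matroids are eulerian by way of their medial graphs [3].

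The tour recorded by $F$ can be written as a cyclic word $\omega_F$ in which every vertex occurs twice. Two letters are adjacent in $G_F$ exactly when their occurrences alternate. In that case

$$
\omega_F=x\alpha y\beta x\gamma y\varepsilon
\quad\Longrightarrow\quad
\omega_{F\triangle\{x,y\}}=x\gamma y\beta x\alpha y\varepsilon .\tag{3}
$$

Erasing letters from $\omega_F$ gives the minor in which those letters are contracted if they belong to $F$, and deleted otherwise. Conversely, inserting two copies of a new letter $z$ gives an eulerian delta-matroid $\mathbf M'$ with $\mathbf M'\backslash z=\mathbf M$. Concatenation of words gives direct sums.

## 3. Certificates for the delta-parity problem

Let $\Pi$ be a partition of $V$ into pairs, called *lines*. A set $F$ *breaks* a set $P$ if $|F\cap P|$ is odd. We denote by $\delta(\mathbf M,\Pi)$ the least number of lines broken by a feasible set.

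Take the finest direct sum decomposition of $\mathbf M$ whose ground sets are unions of lines. We denote by $\operatorname{odd}(\mathbf M,\Pi)$ the number of its components whose feasible sets have odd size.

A *certificate* for $(\mathbf M,\Pi)$ is a delta-matroid $\mathbf M^+$ on a disjoint union $V\cup Z$ such that $\mathbf M^+\backslash Z=\mathbf M$ and $\mathbf M^\circ=\mathbf M^+/Z$ is defined. Its *value* is

$$
\operatorname{odd}(\mathbf M^\circ,\Pi)-|Z|.
$$

The value never exceeds $\delta(\mathbf M,\Pi)$ [9, Lemma 3.3], and we call the certificate *tight* if equality holds. The minimax theorem [9, Theorem 3.1 and Section 5.1] provides a tight linear certificate for every linear instance.

We first compare these certificates with those of Lovász. Consider a matroid on $V$ represented by vectors, and write $\langle S\rangle$ for the span of $S$. For a subspace $L$, put $r_L(S)=\dim(L+\langle S\rangle)-\dim L$. A *cover* is a subspace $L$ together with a partition $(V_1,\dots,V_\ell)$ of $V$ into unions of lines. Its *cost* is

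$$
\dim L+\sum_i\left\lfloor r_L(V_i)/2\right\rfloor .
$$

A *matching* is an independent union of lines. The next lemma is the easy direction of the theorem of Lovász.

**Lemma 3.1.** *The number of lines in a matching $J$ is at most the cost of any cover. If equality holds, then $L\subseteq\langle J\rangle$.*

**Proof.** Put $\kappa_i=\dim(L\cap\langle J\cap V_i\rangle)$. Then $|J\cap V_i|\le r_L(V_i)+\kappa_i$, and so $|J\cap V_i|/2\le\lfloor r_L(V_i)/2\rfloor+\kappa_i$. Since $J$ is independent, $\sum_i\kappa_i\le\dim(L\cap\langle J\rangle)$. □

**Lemma 3.2.** *Let $\mathbf M^+$ be a linear certificate of value $t$ for $(\mathbf M,\Pi)$, and let $B$ be a basis of $\mathbf M_{\min}$. Then $B$ is a basis of $\mathbf M^+_{\min}$, whose restriction to $V$ is $\mathbf M_{\min}$. In any representation of $\mathbf M^+_{\min}$, there is a cover of $\mathbf M_{\min}$ with subspace $L=\langle Z\rangle$ and cost at most $(|B|-t)/2$.*

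**Proof.** Let $A$ be a fundamental matrix of $\mathbf M^+$ at $B$. Since $A[B]=0$, the first assertion follows from Lemma 2.1.

The matrix $A[B,Z]$ has rank $\rho=\dim L$. Choose a nonsingular submatrix $A[B_0,Z_0]$ of order $\rho$. Then $(B-B_0)\cup Z_0$ is feasible. Apply (E) repeatedly towards a feasible set containing $Z$, each time choosing for $x$ a missing element of $Z$. Each step gains an element of $Z$, loses none, and gains at most one element of $V$. We arrive at a feasible set $F\cup Z$ with $F\subseteq V$ and

$$
|F|\le |B|+|Z|-2\rho .
$$

Let $V_1,\dots,V_\ell$ be the ground sets of the components of $\mathbf M^\circ$. In $G_{F\cup Z}$, all neighbors of an element of $V_i$ lie in $V_i\cup Z$. Lemma 2.1 therefore gives $r_L(V_i)\le|F\cap V_i|$. Twice the cost of the cover is thus at most $2\rho+|F|-\operatorname{odd}(\mathbf M^\circ,\Pi)\le|B|-t$. □

Throughout, a *class* is closed under isomorphism, twisting, minors and direct sums. In particular, it is closed under matroid duality. A class $\mathcal C$ is *self-certifying* if every instance $(\mathbf M,\Pi)$ with $\mathbf M\in\mathcal C$ has a tight certificate in $\mathcal C$. Our main negative results are the following. In the first, different members of the class may be linear over different fields.

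**Theorem 3.1.** *Let $\mathcal C$ be a self-certifying class of linear delta-matroids that contains the lower matroid of each of its members. If $M(W_4)\in\mathcal C$, then there is a prime field, $\mathbb Q$ or $\mathrm{GF}(p)$, such that $\mathcal C$ contains every matroid representable over it.*

**Theorem 3.2.** *For every $m\ge1$ there is a graphic matroid $\mathbf M$ on $12m$ elements, with a partition $\Pi$ into lines, such that $\delta(\mathbf M,\Pi)=2m$ and every regular certificate has value at most zero.*

The hypothesis on lower matroids is automatic if all members of $\mathcal C$ are twists of matroids. Indeed, let $(U,U')$ be a bipartition of $G_B$, where $B$ has minimum size. By Lemma 2.1, $\mathbf M_{\min}$ is the direct sum of the minors represented by the principal submatrices on $(B\cap U)\cup(U'-B)$ and on $(B\cap U')\cup(U-B)$.

By the same lemma, the hypothesis holds for the class of delta-matroids that are linear over each of two given fields. If the characteristics differ, this class violates the conclusion of Theorem 3.1 by the standard results on characteristic sets [12], and so it is not self-certifying.

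The next theorem shows that the hypothesis on lower matroids cannot be dropped, and that the conclusion of Theorem 3.1 cannot be strengthened.

**Theorem 3.3.** *The following classes are self-certifying:*

1. *the eulerian delta-matroids;*
2. *the delta-matroids linear over a fixed field;*
3. *the twists of matroids representable over a fixed field.*

*In each case the tight certificate can be chosen so that $\mathbf M^\circ$ is a direct sum of minors of $\mathbf M$.*

Parts 2 and 3 are implicit in [9]. Part 1 answers the question at the end of [9, Section 4.3]. The last assertion shows that $\mathbf M^\circ$, unlike $\mathbf M^+$, can be kept inside any class of linear delta-matroids.

**Theorem 3.4.** *A matroid belongs to some self-certifying class of regular delta-matroids if and only if it is planar.*

## 4. Classes that lack their certificates

A *theta* in a matroid is a triple of disjoint sets $S_1,S_2,S_3$, each of size at least two, such that the circuits in their union are precisely the three sets $S_i\cup S_j$. It is a double circuit in the sense of Lovász [10].

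In any representation, $\langle S_1\rangle\cap\langle S_2\rangle$ has dimension one, and counting dimensions gives $\langle S_1\cup S_3\rangle\cap\langle S_2\cup S_3\rangle=\langle S_3\rangle$. Hence any two of the spaces $\langle S_i\rangle$ meet in the same one-dimensional space, the *kernel* of the theta. Over $\mathrm{GF}(2)$, the kernel is spanned by the sum of the vectors in any one $S_i$.

### 4.1. Regular certificates

The matroid $M^*(K_{3,3})$ has rank four. It is represented over $\mathrm{GF}(2)$ by a $3\times3$ array of vectors $x_{ij}$, subject only to the relations that all rows and columns sum to zero. The pairs

$$
\{x_{12},x_{21}\},\qquad\{x_{13},x_{31}\},\qquad\{x_{23},x_{32}\}\tag{4}
$$

form a theta, with kernel spanned by $y=x_{12}+x_{21}$.

Adding $y$ destroys regularity. Modulo $x_{11}$, the vectors $a=x_{12}$, $b=x_{21}$ and $c=x_{22}$ are a basis, and

$$
y=a+b,\qquad x_{32}=a+c,\qquad x_{23}=b+c,\qquad x_{33}=a+b+c.
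$$

This is a Fano minor.

Let $\mathbf R_1$ be $M^*(K_{3,3})$ with three loops added. Its lines are the pairs (4), together with three pairs each consisting of an element $x_{ii}$ and a loop. Let $(\mathbf R_m,\Pi_m)$ be the direct sum of $m$ copies of this instance.

**Lemma 4.1.** *If $\mathbf M_{\min}=\mathbf R_m$, then every regular certificate for $(\mathbf M,\Pi_m)$ has value at most zero.*

**Proof.** Let $\mathbf M^+$ be such a certificate. By Lemma 2.1, the matroid $\mathbf N=\mathbf M^+_{\min}$ is regular. Represent it over $\mathrm{GF}(2)$ in $U_1\oplus\dots\oplus U_m$, where $U_j$ is spanned by the ground set $E_j$ of the $j$th copy. By Lemma 3.2, it suffices to show that every cover with $L=\langle Z\rangle$ has cost at least $2m$.

Put $U^j=U_1\oplus\dots\oplus U_j$. For a subspace $T$, let $T_j$ be the projection of $T\cap U^j$ onto $U_j$. Then $\dim T=\sum_j\dim T_j$. Apply this to $L$ and to $L+\langle V_i\rangle$. Since $(L+\langle V_i\rangle)_j$ contains $L_j+\langle V_i\cap E_j\rangle$, we obtain

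$$
r_L(V_i)\ge\sum_j r_{L_j}(V_i\cap E_j).
$$

The cost is therefore at least $\sum_j\lambda_j$, where

$$
\lambda_j=\dim L_j+\sum_i\lfloor r_{L_j}(V_i\cap E_j)/2\rfloor .
$$

Let $y_j$ be the copy of $y$ in $U_j$. We claim that $L_j\ne\langle y_j\rangle$. Choose a maximal set $Z_0\subseteq Z$ that is independent modulo $U^j$, and contract $E_1\cup\dots\cup E_{j-1}\cup Z_0$ in the matroid $\mathbf N$. This leaves the restriction to $E_j$ unchanged. The remaining elements of $Z$ become vectors of $U_j$ spanning $L_j$. If $L_j=\langle y_j\rangle$, one of them is $y_j$, and $\mathbf N$ has a Fano minor. This proves the claim.

We now check that $\lambda_j\ge2$, which is clear if $\dim L_j\ge2$. If $\dim L_j=1$, then by the claim one of the lines (4) has rank two modulo $L_j$. If $L_j=0$, then either one part contains all three lines (4), which have rank four, or at least two parts contain a line of rank two. □

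**Proof of Theorem 3.2.** Any two of the lines (4) form a circuit, and the other lines of $\mathbf R_1$ contain loops. Thus no basis of $\mathbf R_1$ is a union of lines, and by parity every basis breaks at least two. The basis $\{x_{12},x_{21},x_{13},x_{23}\}$ breaks exactly two. Hence $\delta(\mathbf R_m,\Pi_m)=2m$.

The dual of $\mathbf R_m$ is graphic. Twisting by $V$ changes neither $\delta$ nor the value of a certificate, since unions of lines have even size. Lemma 4.1 completes the proof. □

### 4.2. Forced extensions

The kernel of any theta can be forced into a certificate by a suitable choice of instance.

**Lemma 4.2.** *Let $\mathcal C$ be a self-certifying class of linear delta-matroids, and let $\mathbf M\in\mathcal C$ be a matroid of rank $r$ on $E$ with a theta $(S_1,S_2,S_3)$. Suppose that $\mathcal C$ contains the circuit matroids with at most $r-2$ elements. Then $\mathcal C$ has a member $\mathbf M'$ on $E+z$ such that $\mathbf M'\backslash z=\mathbf M$, and $\mathbf M'_{\min}$ is an extension of $\mathbf M$ by a nonloop $z$ in the closure of each $S_i$.*

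**Proof.** Enlarge $S_1\cup S_2\cup S_3$ to a spanning set $X$ by adding a minimal set $D$. Then $|X|=r+2$, and $X$ contains only the three circuits of the theta. Put $X_1=S_1\cup D$, $X_2=S_2$ and $X_3=S_3$, so that $2\le|X_i|\le r-2$. Fix $a_i\in S_i$ for each $i$.

Take a new element $e'$ for every $e\in E$, and new elements $g_i,h_i$ for $i=1,2,3$. Let $\widehat{\mathbf M}$ be the direct sum of $\mathbf M$, the six circuits

$$
\{a_i',g_i\},\qquad (X_i'-a_i')+h_i\qquad(i=1,2,3),
$$

and a loop $e'$ for each $e\in E-X$. Then $\widehat{\mathbf M}\in\mathcal C$. The set $X'$ is a basis of the added part, so $\widehat{\mathbf M}$ has rank $2r+2$. Its lines are the pairs $\{e,e'\}$ and $\{g_i,h_i\}$.

Suppose that some basis is a union of lines. It avoids $E-X$. It omits two elements of $X_i$ if it contains $\{g_i,h_i\}$, and none otherwise. Since it omits exactly two elements of $X$, these lie in a single $X_i$. The basis then contains a circuit of the theta, a contradiction. By parity, the optimal value is at least two.

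Take a tight certificate $\mathbf M^+\in\mathcal C$, with a fundamental matrix $A$ at a basis $B$ of $\widehat{\mathbf M}$, and represent $\mathbf M^+_{\min}$ as in Lemma 2.1. The ambient space is $\langle E\rangle\oplus\langle X'\rangle$. Lemma 3.2 gives a cover $(L;V_1,\dots,V_\ell)$ of cost at most $r$ with $L=\langle Z\rangle$. Let $L_0$ be the projection of $L$ onto $\langle E\rangle$. We show that $L_0$ is the kernel of the theta.

Let $\{i,j,k\}=\{1,2,3\}$, and choose $x_i\in X_i-a_i$ and $x_j\in X_j-a_j$. The lines $\{e,e'\}$ with $e\in X-\{a_i,x_i,a_j,x_j\}$, together with $\{g_i,h_i\}$ and $\{g_j,h_j\}$, form a matching with $r$ lines. By Lemma 3.1,

$$
L_0\subseteq\langle X-\{a_i,x_i,a_j,x_j\}\rangle .
$$

Since $X-\{a_i,a_j\}$ is a basis of $\mathbf M$, intersecting over all $x_i$ and $x_j$ gives $L_0\subseteq\langle X_k\rangle$. Thus $L_0\subseteq\langle S_2\rangle\cap\langle S_3\rangle$.

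Suppose that $L_0=0$, so that $L\subseteq\langle X'\rangle$. Let $n_i$ be the nullity of $V_i\cap X$, and put $\kappa_i=\dim(L\cap\langle V_i\cap X'\rangle)$. Then $r_L(V_i)\ge2|V_i\cap X|-n_i-\kappa_i$, whence

$$
\lfloor r_L(V_i)/2\rfloor\ge|V_i\cap X|-\lceil n_i/2\rceil-\kappa_i .
$$

We have $\sum_i\kappa_i\le\dim L$, because $X'$ is independent. Any two circuits in $X$ meet, so at most one $n_i$ is nonzero, and it is at most two. The cost is therefore at least $|X|-1=r+1$, a contradiction.

Hence the projection of some $z\in Z$ spans the kernel. By Lemma 2.1, the minor of $\mathbf M^+$ with fundamental matrix $A[E+z]$ at $B\cap E$ has the required properties. □

### 4.3. Proof of Theorem 3.1

Let $\mathcal C$ satisfy the hypotheses of the theorem. The matroid $\mathbf M'_{\min}$ in Lemma 4.2 now belongs to $\mathcal C$.

**Claim 4.1.** *All graphic and all cographic matroids belong to $\mathcal C$.*

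**Proof.** Suppose that $\mathcal C$ contains $M(G)$ for a simple 3-connected graph $G$ on $n+1$ vertices, and all circuits with at most $n-2$ elements. If $u$ and $v$ are nonadjacent, three internally disjoint paths between them form a theta. In the standard representation, its kernel is spanned by the vector $e_u-e_v$ of the missing edge. Lemma 4.2 and unique representability give $M(G+uv)\in\mathcal C$. Repeating this, we obtain $M(K_{n+1})\in\mathcal C$.

The supposition holds for $n=4$, with $G=W_4$. Moreover, $K_{n+1}$ contains $W_n$ with one chord added to its rim. This graph is planar and 3-connected, and its dual is a simple 3-connected graph on $n+2$ vertices. The required circuits are minors of $M(K_{n+1})$. So the supposition passes from $n$ to $n+1$. Taking minors and duals proves the claim. □

In particular, $\mathcal C$ contains all circuits. Call a finite list of integer vectors *forced* if it indexes a matroid in $\mathcal C$ with the following property: every representation of that matroid, over any field, is the list itself read in that field, up to a change of basis and scaling.

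Suppose that a forced list contains three sets which, over every field, form a theta with kernel spanned by the integer vector $s$. Then the list remains forced when $s$ is appended. Indeed, Lemma 4.2 supplies an extension in $\mathcal C$, and in any representation of it the new element spans the kernel.

**Claim 4.2.** *For $n\ge4$, the nonzero vectors in $\{0,\pm1\}^{n+1}$ with coordinate sum zero, taken up to sign, form a forced list.*

**Proof.** Number the rim vertices of $W_n$ cyclically by $1,\dots,n$. Start with the vectors $e_u-e_v$ of the edges of $W_n$, together with

$$
(e_1-e_2)+(e_3-e_4).
$$

In the planar dual of $W_n$, move the edges dual to $12$ and $34$ from the hub to a new vertex, and join that vertex to the hub. Orient the dual spokes away from the hub. In every circulation, the flow on the new edge is then the sum of the flows on the two moved edges. So our list represents the bond matroid of this graph over every field. It is forced, by Claim 4.1 and unique representability. As in the preceding proof, we may append all the remaining vectors $e_u-e_v$.

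We may also append $s$ whenever the list contains $a_i$ and $s-a_i$, up to sign, for $i=1,2,3$, and $s,a_1,a_2,a_3$ are independent over every field. The pairs $\{a_i,s-a_i\}$ then form the required theta.

Let $p,p',q,u,v$ be distinct. If $e_{p'}-e_q+e_u-e_v$ is present, we obtain $s=e_p-e_q+e_u-e_v$ by taking

$$
a_1=e_p-e_q,\qquad a_2=e_p-e_v,\qquad a_3=e_p-e_{p'} .
$$

Since the overall sign is immaterial, we can replace any one index by an unused one. This yields all vectors with four nonzero entries.

Continue by induction on the size of the support. If $s$ has at least six nonzero entries, choose $p$ with $s_p=1$ and distinct $q_1,q_2,q_3$ with $s_{q_i}=-1$. Take $a_i=e_p-e_{q_i}$. Each $s-a_i$ has smaller support than $s$.

In both constructions the $a_i$ are independent over every field, and $s$ has an entry $1$ outside their supports. This gives the required independence. □

Thus, for each $n\ge4$, there is a field $\mathbb F_n$ over which this list represents a member of $\mathcal C$.

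Let $Q$ be an integer matrix. We may ignore zero columns, since loops can be added by direct sums. Append a row that makes all column sums zero; this does not change the matroid of $Q$ over any field. For large $n$, assign disjoint groups of coordinates to the rows. We can lift the columns to $\{0,\pm1\}$-vectors with disjoint supports, so that the sum over each group is the corresponding entry of $Q$. Contract the vectors $e_u-e_v$ along a spanning tree in each group, and keep only the lifted columns. This shows that, for all large $n$, the matroid of $Q$ over $\mathbb F_n$ belongs to $\mathcal C$.

If some prime $p$ is the characteristic of infinitely many $\mathbb F_n$, then $\mathcal C$ contains all $\mathrm{GF}(p)$-representable matroids. Otherwise, for each $Q$ and all large $n$, no nonzero subdeterminant of $Q$ vanishes in $\mathbb F_n$. Then $\mathcal C$ contains all $\mathbb Q$-representable matroids. □

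### 4.4. Proof of Theorem 3.4

Planar matroids are eulerian, so sufficiency follows from Theorem 3.3, proved in the next section.

Conversely, suppose that a self-certifying class $\mathcal C$ of regular delta-matroids contains a nonplanar matroid. Then it contains $M^*(K_{3,3})$ or $M^*(K_5)$. In the first case it contains $\mathbf R_1$, which has optimal value two, contrary to Lemma 4.1.

In the second case, apply Lemma 4.2 to the theta

$$
\{13,14,23,24\},\qquad\{15,25\},\qquad\{35,45\}
$$

of $M^*(K_5)$. The rank is six, and the circuits with at most four elements are minors of $M^*(K_5)$. We obtain $\mathbf M'\in\mathcal C$ whose lower matroid is binary, with $z$ represented by the sum of the vectors of $15$ and $25$. This lower matroid is $M^*(G)$, where $G$ arises from $K_5$ by splitting vertex $5$ into the ends of a new edge $z$, one adjacent to $1,2$ and the other to $3,4$.

Deleting the edges $12$ and $34$ from $G$ leaves $K_{3,3}$. Hence $\mathbf M'/\{12,34\}$ has lower matroid $M^*(K_{3,3})$. Label its elements so that $z=x_{11}$, and add three loops. This gives $\mathbf M''\in\mathcal C$ with $\mathbf M''_{\min}=\mathbf R_1$.

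A feasible union of lines in $\mathbf M''$ would avoid $z$, which is paired with a loop. Since $\mathbf M'\backslash z=M^*(K_5)$, it would have minimum size, and so would be a basis of $\mathbf R_1$. No such basis exists. Thus $\delta(\mathbf M'',\Pi_1)>0$, again contrary to Lemma 4.1. □

## 5. A construction of certificates

In this section we prove Theorem 3.3. Following the strategy of Lovász [10,11], we add one element at a time, each raising the optimal value by one. We first give a sufficient condition for an element to do so. It is valid in every even delta-matroid.

Let $\mathcal P$ be any partition of $V$ into *blocks*, and let $\delta=\delta(\mathbf M,\mathcal P)$ be the least number of blocks broken by a feasible set. Feasible sets attaining this number are *optimal*. The number of broken blocks has the same parity for all feasible sets. If $F$ is optimal, then

$$
G_F\text{ has no edge between two different blocks broken by }F,\tag{5}
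$$

since exchanging along such an edge would repair both blocks.

We call $\mathcal P$ *saturated* if, for any two distinct blocks, some optimal set breaks both. If two blocks violate this condition, merging them leaves $\delta$ unchanged. Hence every partition has a saturated coarsening with the same optimal value.

Fix a block $P$. A set is *$P$-optimal* if it is optimal and breaks $P$. A *shift* replaces a $P$-optimal set $F$ by a feasible set $F\triangle\{x,y\}$, where $x$ lies in a broken block other than $P$. By (5), the element $y$ lies in the block of $x$ or in an unbroken block. The new set is therefore $P$-optimal, and it agrees with $F$ on $P$.

**Claim 5.1.** *Let $F$ and $H$ be $P$-optimal. There is a sequence of shifts starting at $F$, changing only elements of $F\triangle H$, whose result breaks the same blocks as $H$ and agrees with $H$ on all of these blocks other than $P$.*

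**Proof.** As long as the current set differs from $H$ in one of its broken blocks other than $P$, property (E) gives a shift that brings it closer to $H$. When this stops, every block it breaks is broken by $H$, and both sets break $\delta$ blocks. □

We call this procedure *shifting $F$ towards $H$*.

**Lemma 5.1.** *If $\mathcal P$ is saturated and $F,H$ are $P$-optimal, then $(H\cap P)\cup(F-P)$ is feasible.*

**Proof.** We first order the other blocks as $Q_1,\dots,Q_t$ and find $P$-optimal sets $F_1,\dots,F_t$ such that:

(a) $F_j$ breaks $Q_j$;

(b) $F_j$ differs from $F$ in at most one element of $Q_j$, and agrees with $F$ on $Q_{j+1},\dots,Q_t$.

Suppose that $Q_1,\dots,Q_{j-1}$ have been chosen, and let $R$ be their union with $P$. If $F$ breaks a block outside $R$, take it as $Q_j$ and put $F_j=F$.

Otherwise, saturation provides a $P$-optimal set that breaks a block outside $R$. Shift $F$ towards it, and consider the first shift $\{x,y\}$ that changes an element outside $R$. Before this shift all broken blocks lie in $R$, so $x\in R$ and $y\notin R$. Let $Q_j$ be the block of $y$, and let $F_j$ be the set just after this shift. Then (a) and (b) hold.

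Next we construct $P$-optimal sets $H_t,\dots,H_0$ such that $H_j$ agrees with $H$ on $P$, and with $F$ on $Q_{j+1},\dots,Q_t$. Put $H_t=H$. Given $H_j$, shift it towards $F_j$. By (a), the result agrees with $F_j$ on $Q_j$. Shift this result towards $F$, and call the outcome $H_{j-1}$.

By (b), neither procedure changes anything in $Q_{j+1},\dots,Q_t$, and $H_{j-1}$ differs from $F$ in at most one element of $Q_j$. But $H_{j-1}$ and $F$ break the same blocks, so they agree on $Q_j$. Finally, $H_0$ is the required set. □

**Lemma 5.2.** *Let $\mathcal P$ be saturated for $\mathbf M$, and let $F_0$ be $P$-optimal. Let $\mathbf M'$ be a delta-matroid on $V+z$ with $\mathbf M'\backslash z=\mathbf M$, in which some feasible set contains $z$. Suppose that, for every $F$ obtained from $F_0$ by zero or more shifts in $\mathbf M$, the element $z$ has no neighbor in a block broken by $F$, in the fundamental graph of $\mathbf M'$ at $F$. Then $\delta(\mathbf M'/z,\mathcal P)=\delta+1$, and $\mathcal P$ is saturated for $\mathbf M'/z$.*

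**Proof.** By (E), a feasible set of $\mathbf M'/z$ differs in one element from a feasible set of $\mathbf M$. So it breaks either $\delta-1$ blocks or at least $\delta+1$. Call it *exceptional* in the first case.

We first show that an exceptional set $H$ does not break $P$. Among the sets obtained from $F_0$ by shifts, choose $F$ closest to $H$. Suppose that $F$ breaks a block $Q\ne P$ that $H$ does not break. Apply (E) to $F$ and $H+z$, with $x\in Q\cap(F\triangle H)$. By hypothesis the resulting element $y$ is not $z$. We therefore have a shift that brings $F$ closer to $H$, a contradiction. Hence the $\delta-1$ blocks broken by $H$ are exactly the blocks other than $P$ broken by $F$.

Let $\mathcal P'$ arise from $\mathcal P$ by adding $z$ to $P$. By the preceding paragraph, every feasible set of $\mathbf M'$ breaks at least $\delta$ blocks of $\mathcal P'$. Thus the optimal sets of $\mathbf M$ remain optimal, and $\mathcal P'$ is saturated for $\mathbf M'$.

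If $H$ is exceptional, then $H+z$ and $F_0$ are both $(P+z)$-optimal. By Lemma 5.1, some feasible set contains $z$ and agrees with $F_0$ outside $P+z$. Applying (E) from $F_0$ towards this set, with $x=z$, gives a neighbor of $z$ in $P$. This contradicts the hypothesis, so there is no exceptional set.

Now let $F$ be any optimal set of $\mathbf M$. By (E), there is $y\in V$ such that $F\triangle\{y\}$ is feasible in $\mathbf M'/z$. This set is not exceptional, so $y$ lies in a block that $F$ does not break. Hence $F\triangle\{y\}$ breaks exactly $\delta+1$ blocks, including all those broken by $F$. Both assertions follow. □

### 5.1. Choosing the new element

Suppose that $\mathbf M$ is linear, that $\mathcal P$ is saturated, and that $\mathbf M$ is not the direct sum of delta-matroids on the blocks. Choose a block $P$ that is not the ground set of a direct summand. There are at least two blocks, so a $P$-optimal set $F_0$ exists. The graph $G_{F_0}$ has an edge $uv$ with $u\in P$ and $v\notin P$.

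**Claim 5.2.** *Extend a fundamental matrix at $F_0$ skew-symmetrically by a row $z$ that is zero on $P$ and agrees with row $u$ on $V-P$. The resulting delta-matroid satisfies the hypotheses of Lemma 5.2.*

**Proof.** Since $z$ is adjacent to $v$, it lies in a feasible set. Suppose that row $z$ has the stated form at a $P$-optimal set $F$. Then $z$ has no neighbor in $P$. By (5), applied to $u$, it has none in any other broken block.

In a shift $\{x,y\}$ we have $x,y\notin P$, and $x$ has no neighbor in $P+z$. By (2), the pivot leaves the submatrix on $P+z$ unchanged, and rows $z$ and $u$ still agree on $V-P$. So the form of row $z$ persists under shifts. □

This choice preserves the field. It also preserves bipartiteness, because every neighbor of $z$ is a neighbor of $u$. For an eulerian delta-matroid we choose $z$ differently.

Let $C$ be the vertex set of the component of $G_{F_0}[P]$ containing $u$. The occurrences of the letters of $C$ cut the cyclic word into *gaps*. We observe that

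$$
\text{a letter outside }C\text{ has no neighbor in }C\iff\text{its two occurrences lie in one gap}.\tag{6}
$$

Indeed, if $w$ has no neighbor in $C$, each letter of $C$ has both its occurrences on the same one of the two arcs determined by $w$. Since $C$ is connected, this arc is the same for all letters of $C$. The converse is immediate.

**Claim 5.3.** *Let $\mathbf M$ be eulerian. Choose a gap of $\omega_{F_0}$ that contains $v$, and insert $z$ as its first and as its last letter. The resulting eulerian delta-matroid satisfies the hypotheses of Lemma 5.2.*

**Proof.** By (6), the gap contains only one occurrence of $v$. So $z$ is adjacent to $v$, and lies in a feasible set. Consider the following condition on a $P$-optimal set $F$.

(∗) The set $C$ induces a component of $G_F[P]$, and in the extended word at $F$ the two copies of $z$ are the first and last letters of one gap.

This holds at $F_0$. Suppose that it holds at $F$. By (5) and (6), every letter outside $C$ that belongs to a broken block has both occurrences in one gap. Such a letter does not alternate with $z$, and neither does a letter of $C$. Thus $z$ has no neighbor in a broken block.

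It remains to show that a shift $\{x,y\}$ preserves (∗). Since $x$ has no neighbor in $P$, the graph induced on $P$ is unchanged, by (2). Both occurrences of $x$ lie in one gap. We can therefore write the extended word as $x\alpha y\beta x\gamma y\varepsilon$, where $\alpha$ and $\beta$ contain no letter of $C+z$. By (3), the shift keeps $\gamma$ and $\varepsilon$ intact. So the cyclic subword on $C+z$ is unchanged, and each copy of $z$ remains next to the same occurrence of a letter of $C$. □

### 5.2. Proof of Theorem 3.3

Choose a saturated coarsening $\mathcal P$ of $\Pi$ with $\delta(\mathbf M,\mathcal P)=\delta(\mathbf M,\Pi)$. We maintain a certificate $\mathbf M^+$ in the given class such that $\mathcal P$ is saturated for $\mathbf M^\circ=\mathbf M^+/Z$ and

$$
\delta(\mathbf M^\circ,\mathcal P)=\delta(\mathbf M,\Pi)+|Z|.\tag{7}
$$

Initially $\mathbf M^+=\mathbf M$ and $Z=\emptyset$.

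If $\mathbf M^\circ$ is not a direct sum over the blocks, apply Section 5.1 to it. A matrix or word for $\mathbf M^\circ$ at $F_0$ is obtained by erasing $Z$ from one for $\mathbf M^+$ at $F_0\cup Z$. We can therefore insert $z$ into the latter, using zero entries between $z$ and $Z$ in the matrix case. This gives a member of the same class. By Lemma 5.2, our conditions hold with $Z+z$ in place of $Z$.

The left side of (7) is at most $|\mathcal P|$, so the process stops. At that point $\mathbf M^\circ$ is a direct sum over the blocks, and $\delta(\mathbf M^\circ,\mathcal P)$ counts the summands whose feasible sets have odd size. Each of these contains an odd component. Hence $\operatorname{odd}(\mathbf M^\circ,\Pi)\ge\delta(\mathbf M^\circ,\mathcal P)$, and (7) shows that the certificate is tight.

Finally we identify the summands. If there is at most one block, then $\mathbf M^\circ=\mathbf M$. Otherwise, fix a block $Q$ and an optimal set $F$ of $\mathbf M$ that breaks it. Consider the minor on $Q$ obtained by contracting $F-Q$ and deleting the other elements outside $Q$.

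At each step, replace $F$ by $F\triangle\{y\}$ as at the end of the proof of Lemma 5.2. The new set is optimal and breaks $Q$. Moreover, $y\notin Q$, and $z$ has no neighbor in $Q$ because there is no exceptional set. By (2), pivoting on $\{z,y\}$ leaves the principal submatrix on $Q$ unchanged. The minor on $Q$ is therefore the same at every step, and at the end it is the summand of $\mathbf M^\circ$ on $Q$. □

## 6. Related work

Projecting from the kernel of a double circuit is the central step of the method of Lovász [10,11]. Dress and Lovász [7] isolated the availability of such points as a sufficient condition for his formula, and Bouchet and Jackson [5] carried much of the method over to delta-matroids. Lemma 4.2 goes in the opposite direction, deriving the points from the minimax relation.

Theorem 3.2 is consistent with the graphic form of the Lovász formula [7,13]. A cover need not split the matroid into a direct sum. A certificate in the sense of [9] must do so, and this makes the notion invariant under duality.

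For compatible euler tours, Andersen, Bouchet and Jackson [1] proposed a condition that uses only minors of the given delta-matroid. Wang and Yan [15] showed that it is not sufficient. Geelen and Iwata [8] give an exact formula in terms of linear extensions, and [16] gives a graph-theoretic minimax theorem and a combinatorial algorithm. These results on two tours concern the instance $\mathbf M\oplus\mathbf M^*$ in which each element is paired with its own copy, and we claim nothing new for that instance. Theorem 3.3 applies to every eulerian delta-matroid with every partition into lines.

Theorem 3.4 classifies only the matroids in self-certifying classes of regular delta-matroids. We have not determined whether all members of such a class must be eulerian.
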